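\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{The Asymptotic Rate Distortion Region of Private Read Update Write with Blind Gaussian Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the rate distortion tradeoff of private read update write (PRUW) when the submodels are real vectors and communication is counted in bits. There are $M$ submodels and $N$ non-communicating databases, any $T$ of which may collude. Each submodel accumulates about $K$ independent Gaussian updates. Writes are blind, i.e., an upload does not depend on the contents of the databases. The mean squared distortion is a constant $D_w\in(0,1)$ in writing and $D_r=K^\beta$, $0\le\beta<1$, in reading. For all $N>T\ge1$, we determine the region of reading and writing costs to first order as $K,M\to\infty$ with $M=K^{o(1)}$. If $N>3T$, the minimum total cost is asymptotic to $\frac{N}{N-3T}\frac{1-D_w}{2}\log_2\frac{K}{D_r}$ bits per parameter, and writing takes a vanishing share of it. If $N\le3T$, the total cost grows linearly with $M$, and the region is given by two linear inequalities. The converse allows nonlinear schemes, unlimited storage and any submodel length.
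\end{abstract}

\section{Introduction}

In federated submodel learning (FSL) \cite{niu}, a user works only with the part of a model that is relevant to its data. Both the choice of this part and the resulting update can reveal the data. Private read update write (PRUW) \cite{jj,vu21} hides them perfectly by distributing the model over several databases. Since learning tolerates errors, it is natural to ask how much communication can be saved by reading and writing approximately.

Vithana and Ulukus \cite{vu22} posed this question for $N$ non-colluding databases, submodels over $\mathbf F_q$, and Hamming distortions $\tilde D_r$ and $\tilde D_w$. By skipping parameters, they achieve reading and writing costs of $\frac{2N}{N-2}(1-\tilde D_r)$ and $\frac{2N}{N-2}(1-\tilde D_w)$ field symbols per parameter. They give no converse. Jia and Jia \cite{hj} find the optimal lossless costs in a model without index privacy, and note the lack of a complete converse for the private problem.

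Counting field symbols also hides a part of the problem. The parameters of a learning model are real numbers, and the field has to hold the sum of many updates. Its size, and with it the number of bits in every upload, grows with the number of updates. In quantized secure aggregation this overhead can be avoided through interaction between the servers \cite{prio,scion}, which PRUW does not allow. One would like to know how many bits are needed for a given accuracy, whether vector quantization can improve on skipping parameters, and how many databases it takes for FSL to save anything.

In this work, we answer these questions to first order for independent Gaussian updates and mean squared distortion. We let the number $K$ of updates per submodel and the number $M$ of submodels grow, with $M=K^{o(1)}$. We assume that writes are blind: an upload depends only on the user's index, update and private randomness. The schemes of \cite{jj,vu21,vu22} have this property.

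The main contributions are 1) the region of reading and writing costs in this regime, for every number of databases and every collusion level, 2) a converse for arbitrary blind schemes, which shows in particular that the optimal costs are linear in the writing distortion, and 3) a perfectly private write that takes $O(\log M+\log\log K)$ bits per parameter for fixed $N>2T$, where $T$ is the collusion level, whereas a field symbol has about $\frac12\log K$ bits. A linear tradeoff is known to be optimal for binary sources when the encoder is required to be linear \cite{wu}. Our converse assumes no linearity.

\section{Problem Formulation}

There are $N$ databases that do not communicate with each other, and any $T$ of them may collude, where $1\le T<N$. The model consists of $M$ submodels in $\mathbb R^L$, which are initially zero. There are $KM$ independent users. User $t$ has a uniform index $\theta_t\in\{1,\dots,M\}$ and an independent update $\Delta_t\sim\mathcal N(0,I_L)$. We write $\log$ for $\log_2$.

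\emph{Writing phase:} From $(\theta_t,\Delta_t)$ and private randomness, user $t$ generates a distorted update $\hat\Delta_t\in\mathbb R^L$ and an upload $U_{t,n}$ for each database $n$. Everything that the user sends and that a database uses later, including any query, is part of the upload. The resulting submodels are
\begin{align}
W_m=\sum_{t:\,\theta_t=m}\hat\Delta_t,\qquad m\in\{1,\dots,M\}.
\end{align}

\emph{Reading phase:} A reader with a uniform index $\theta$ uses private randomness to send a query $Q_n$ to database $n$. The answer $A_n$ is any function of $Q_n$, of all uploads received by database $n$, and of randomness that the databases may share. Thus, storage is unlimited. The reader forms an estimate $\hat W_\theta$ from the answers and its own variables. The variables of the users, those of the reader, and the randomness of the databases are mutually independent.

\emph{Distortion:} As in \cite{vu22}, the reading distortion is measured against the updated submodel. We require
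\begin{align}
\frac{1}{KML}\sum_{t=1}^{KM}\E\|\Delta_t-\hat\Delta_t\|^2\le D_w,\qquad \frac1L\E\|W_\theta-\hat W_\theta\|^2\le D_r.
\end{align}
Any failure of the uploads to convey $\hat\Delta_t$ is therefore charged to $D_r$.

\emph{Privacy of the indices and the updates:} For every $t$ and every set $\mathcal T$ of at most $T$ databases,
\begin{align}\label{priv}
I(\theta_t,\Delta_t,\hat\Delta_t;U_{t,\mathcal T})=0,\qquad I(\theta;Q_{\mathcal T})=0.
\end{align}
Security of the submodels against $T$ databases follows, since the users are independent.

\emph{Costs:} Uploads and answers are words of binary prefix-free codes. The reading cost $C_R$ is the expected total length of the $N$ answers divided by $L$. The writing cost $C_W$ is the expected total length of a user's $N$ uploads divided by $L$, averaged over the users. Reading queries are not charged. In our schemes they take $o(L)$ bits.

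\emph{Asymptotic regime:} We fix $N$, $T$, $D_w\in(0,1)$ and $\beta\in[0,1)$, set $D_r=K^\beta$, and let $K\to\infty$ along with a given sequence $M=K^{o(1)}$. An undistorted parameter has variance $K$, so $\beta$ ranges from constant absolute error to very coarse reading. The natural units of the two costs turn out to be
\begin{align}
\rho_r=\frac{1-D_w}{2}\log\frac{K}{D_r},\qquad \rho_w=\frac{1-D_w}{2}\log K.
\end{align}
Let $\mu=1$ if $N>3T$, and $\mu=M$ otherwise. A pair $(c_R,c_W)\in[0,\infty)^2$ is \emph{achievable} if there is a sequence of schemes, with any lengths $L=L(K)$, such that $\limsup\frac{C_R}{\mu\rho_r}\le c_R$ and $\limsup\frac{C_W}{\mu\rho_w}\le c_W$.

\section{Main Result}

\begin{theorem}\label{main}
Consider PRUW with blind writes and independent Gaussian updates, with $M\to\infty$ and $M=K^{o(1)}$. A pair $(c_R,c_W)\in[0,\infty)^2$ is achievable if and only if
\begin{align}
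&c_R\ge\frac{N}{N-3T}, &&\text{for } N>3T,\label{r1}\\
&Tc_R+(N-2T)c_W\ge N\ \text{ and }\ (N-2T)c_R+Tc_W\ge N, &&\text{for } 2T<N\le3T,\label{r2}\\
&c_R\ge\frac{N}{N-T}\ \text{ and }\ c_W\ge\frac{N}{N-T}, &&\text{for } N\le 2T.\label{r3}
\end{align}
\end{theorem}

The converse comes from one family of inequalities, which also holds for constant $M$.

\begin{theorem}\label{conv}
In the same model, let $M=K^{o(1)}$, let $L(K)$ be arbitrary, and let $a,p\in\{0,\dots,T\}$ satisfy $a+p\le N-T$. Every sequence of schemes with $C_R\le K^{o(1)}$ satisfies
\begin{align}\label{convineq}
\Big(N-T-a-p+\frac pM\Big)\frac{C_R}{\rho_r}+\frac aM\,\frac{C_W}{\rho_w}\ge N-o(1).
\end{align}
\end{theorem}

Any sequence that achieves a finite pair has $C_R\le K^{o(1)}$. The choice $a=p=T$ gives \eqref{r1}. The two choices with $\{a,p\}=\{T,N-2T\}$ give \eqref{r2}, and those with $\{a,p\}=\{0,N-T\}$ give \eqref{r3}. We prove achievability in Section~\ref{scheme} and Theorem~\ref{conv} in Section~\ref{converse}.

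\begin{remark}
For $N>3T$ and $M\to\infty$, the minimum total cost $C_R+C_W$ is $(1+o(1))\frac{N}{N-3T}\rho_r$. To compare with \cite{vu22}, take $T=1$, $N\ge4$ even and $\beta=0$. That scheme, run with a common set of skipped parameters over a field just large enough for the model, has total cost $(1+o(1))\frac{4N}{N-2}\rho_r$. This is twice the optimum for $N=4$, and the ratio tends to four as $N$ grows.
\end{remark}

\begin{remark}
For $N\le3T$ and $\beta=0$, adding the two instances of \eqref{convineq} gives $C_R+C_W\ge(1-o(1))\frac{2N}{N-T}M\rho_w$, even for constant $M$. This is the cost of reading and writing the entire model (Scheme 3 below). In particular, with three non-colluding databases, dividing the model into submodels saves nothing in the first-order total cost.
\end{remark}

\begin{remark}
The two distortions act differently. The writing distortion scales both costs by $1-D_w$, and skipping parameters attains this factor. The reading distortion acts logarithmically, and on the reading cost only. For instance, when $N\le2T$, the first-order writing cost is the same for $D_r=K^{0.99}$ as for $D_r=1$.
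\end{remark}

\begin{remark}
The results are first order, and the lower order terms depend on $N$. The converse does not cover users who re-encode the contents of the databases. We also do not settle the finite field problem with Hamming distortion of \cite{vu22}.
\end{remark}

\section{Overview of the Proposed Schemes}

The model is stored in fixed point, in polynomial shares \cite{shamir,fy} over a prime field of size about $\sqrt K$. A private read multiplies the storage by shares of the index and packs several parameters into one answer. This is cross subspace alignment \cite{jsj,jj,vu21}. We choose the evaluation points so that decoding uses small integer coefficients. The databases can then drop the low order digits of their answers, as in the share truncation of \cite{secureml}.

The main task is to write without sending a field symbol for each parameter. The user shares its update with small moduli, and the databases treat the shares as integers. This is perfectly private, and it is correct unless a modular sum wraps around, a fact also used in \cite{bks}. The wraparounds are rare, and the user knows where they occur. They form a sparse matrix, which the user cancels by sharing a low rank factorization, as in the private writing of \cite{blinder}. Both parts of the write have degree $2T$, so the correction does not raise the reading cost.

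\section{Proposed Schemes}\label{scheme}

Let $\lambda=\lceil\log K\rceil$ and $b=M\lambda^4$, and take any $L\ge\lambda b$. Let $q$ be a prime between $4\lambda^2\sqrt K$ and $8\lambda^2\sqrt K$. Throughout, $K$ is large, and implied constants depend only on $N$.

\emph{Quantization:} Let $L'$ be the smallest multiple of $N!\,b$ that is at least $(1-D_w+4/\lambda^2)L$. Then $L'/L\to1-D_w$. Only the first $L'$ parameters of each submodel are used, and the others stay zero. For $j\le L'$, let the integer $x_j$ be $\lambda\Delta_j$ rounded toward zero if $|\Delta_j|\le\lambda$, and zero otherwise. Here we omit the user index. Put $\hat\Delta_j=x_j/\lambda$. Then $|x_j|\le\lambda^2$ and $\E(\Delta_j-\hat\Delta_j)^2\le(1+\E\Delta_j^4)/\lambda^2=4/\lambda^2$. Hence the writing distortion is at most $D_w$.

\emph{Shares:} A \emph{degree $k$ sharing of $z$ at $f$} is a polynomial over $\mathbf F_q$ of degree at most $k$ whose value at $f$ is $z$. Database $n$ holds its value at $n$. We use the points $f\in\{-1,\dots,-N\}$. A \emph{fresh} sharing is an independent, uniformly chosen degree $T$ sharing. Any $T$ of its shares are uniform.

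\emph{Truncated download:} Suppose that the databases hold $\Phi(1),\dots,\Phi(N)\in\{0,\dots,q-1\}$, where $\deg\Phi<N$ and $\Phi(f)\equiv\lambda W_{m,j}\pmod q$. Lagrange interpolation gives
\begin{align}
\Phi(f)\equiv\sum_{n=1}^N\kappa_n\Phi(n),\qquad \kappa_n=\binom{f-1}{n-1}\binom{N-f}{N-n}\in\mathbb Z.
\end{align}
Let $\kappa=O(1)$ bound $\sum_n|\kappa_n|$ for all our points $f$, and let $\omega=\lfloor\lambda\sqrt{D_r}/(2\kappa)\rfloor$. Database $n$ sends $\lfloor\Phi(n)/\omega\rfloor$, which takes
\begin{align}\label{bits}
\tfrac12\log(K/D_r)+O(\log\lambda)
\end{align}
bits. The reader reduces $\sum_n\kappa_n\omega\lfloor\Phi(n)/\omega\rfloor$ modulo $q$ into $(-q/2,q/2)$ and divides by $\lambda$. Truncation changes the sum by at most $\kappa\omega<q/4$. Thus, the error is at most $\sqrt{D_r}/2$ whenever $|W_{m,j}|\le\lambda\sqrt K$. The same download serves every point $f$.

The parameter $W_{m,j}$ is a sum of independent centered terms that are bounded by $\lambda$ and have total variance at most $K$. By Bernstein's inequality, $|W_{m,j}|>\lambda\sqrt K$ has probability at most $e^{-\lambda^2/3}$. We call a probability \emph{negligible} if, like this one, it decays faster than every power of $K$. The reading error never exceeds $q+\lambda KM$, so events of negligible probability add $o(1)$ to the distortion. The reading distortion is therefore at most $D_r$.

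\subsection{Case 1: Short Writes, $N>2T$}

\emph{Storage:} Fix $\ell\le N$, to be chosen below. Divide the $L'$ positions into blocks of size $b$, and assign each of the points $-1,\dots,-\ell$ to equally many blocks. Let $f_j$ be the point of position $j$. The databases keep a degree $2T$ sharing $S_{m,j}$ of $\lambda W_{m,j}$ at $f_j$, which is initially the zero polynomial.

\emph{Writing phase:} The user performs three steps.

1) It splits each $x_j$ into $P=\binom NT$ integer pieces. Let $\nu_i=\lambda^2(Pb)^i$ and $z_0=x_j$. For $i=1,\dots,P-1$, it draws an independent uniform $r_i\in\{0,\dots,\nu_i-1\}$ and sets
\begin{align}
z_i=(z_{i-1}+r_i)\bmod\nu_i.
\end{align}
The pieces are $-r_1,\dots,-r_{P-1},z_{P-1}$. They are labeled $y_{j,\mathcal T}$ by the $T$-subsets $\mathcal T$ of the databases, and $y_{j,\mathcal T}$ is sent to the databases outside $\mathcal T$. As in \cite{cdi}, database $n$ can evaluate
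\begin{align}
X_j(\alpha)=\sum_{\mathcal T}y_{j,\mathcal T}\prod_{n'\in\mathcal T}\frac{\alpha-n'}{f_j-n'}
\end{align}
at $\alpha=n$. This is a degree $T$ sharing of $\sum_{\mathcal T}y_{j,\mathcal T}$ at $f_j$.

2) It sends a fresh sharing $\tilde Q_{m,f}$ of $1_{\{m=\theta_t\}}$ at $f$, for each $m$ and each of the $\ell$ points $f$. The databases add $\tilde Q_{m,f_j}X_j$ to $S_{m,j}$.

3) It corrects the errors $e_j=x_j-\sum_{\mathcal T}y_{j,\mathcal T}$. Since $|z_{i-1}|\le\nu_{i-1}$, the $i$th modular sum wraps around with probability at most $1/(Pb)$. Given the update, the $e_j$ are therefore independent, and each is nonzero with probability at most $1/b$. A block has more than $\lambda$ errors with probability at most $\binom b\lambda b^{-\lambda}\le1/\lambda!$.

For each block, arrange the $Mb$ numbers $1_{\{m=\theta_t\}}e_j$ in a square matrix of side $M\lambda^2$, in a fixed order. If the block has at most $\lambda$ errors, this matrix equals $\sum_{i=1}^\lambda u_iv_i^{\top}$ for some vectors $u_i,v_i$ over $\mathbf F_q$. Otherwise, the user takes all these vectors to be zero. It sends fresh sharings of all their entries at the point of the block. By multiplying and adding their shares, the databases obtain a degree $2T$ sharing of each matrix entry, and add it to the corresponding $S_{m,j}$.

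After all writes, a given $S_{m,j}$ is correct except with probability $KM/\lambda!$, which is negligible. Per parameter, step 1 takes $O(\log b)$ bits, step 2 takes $O(M\log q/L)=o(1)$ bits, and step 3 takes $O(M\lambda^3\log q/b)=O(1)$ bits. Hence,
\begin{align}\label{short}
C_W=O(\log M+\log\log K)=o(\rho_w).
\end{align}

\emph{Privacy:} A set of $T$ databases misses one piece of each $x_j$. If this piece is $z_{P-1}$, the others are independent noise. If it is $-r_i$, then $z_i$ is uniform and independent of $(x_j,r_1,\dots,r_{i-1})$, and the later pieces depend only on $z_i$ and on new noise. In both cases, the law of the visible pieces does not depend on $x_j$. The visible shares of the fresh sharings are uniform given the index, the update and all pieces. Thus, the write satisfies \eqref{priv} exactly, whether or not the correction succeeds.

\emph{Reading phase:} Group the positions into subpackets $(j_1,\dots,j_\ell)$ with $f_{j_i}=-i$. Let $\Psi_1,\dots,\Psi_\ell$ be the Lagrange basis polynomials of the points $-1,\dots,-\ell$.

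\emph{Scheme 1} ($N>3T$, $\ell=N-3T$). The reader sends a fresh sharing $Q_{m,i}$ of $1_{\{m=\theta\}}$ at $-i$, for all $m$ and $i$. These queries satisfy \eqref{priv}. For each subpacket, it makes a truncated download of
\begin{align}
\Phi=\sum_{i=1}^{\ell}\Psi_i\sum_{m=1}^MQ_{m,i}S_{m,j_i}.
\end{align}
Here $\deg\Phi\le\ell-1+3T=N-1$ and $\Phi(-i)\equiv\lambda W_{\theta,j_i}$. By \eqref{bits} and \eqref{short}, the pair $(\frac N{N-3T},0)$ is achievable.

\emph{Scheme 2} ($2T<N\le3T$, $\ell=N-2T$). The reader makes a truncated download of $\sum_i\Psi_iS_{m,j_i}$ for every subpacket and every $m$. The degree is again at most $N-1$. This achieves $(\frac N{N-2T},0)$.

\subsection{Case 2: Full Writes, $N\le3T$}

\emph{Writing phase:} For every subpacket $(j_1,\dots,j_\ell)$ and every $m$, the user draws a uniform polynomial of degree at most $\ell+T-1$ with value $1_{\{m=\theta_t\}}x_{j_i}$ at $-i$, for $i=1,\dots,\ell$. It sends the value at $n$ to database $n$. Any $T$ of these values are uniform. The databases add up what they receive, which gives them shares of a polynomial $S_m$ for each subpacket. The cost is $C_W=(1+o(1))\frac N\ell M\rho_w$.

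\emph{Scheme 3} ($\ell=N-T$). The reader makes a truncated download of every $S_m$. This achieves $(\frac N{N-T},\frac N{N-T})$.

\emph{Scheme 4} ($N>2T$, $\ell=N-2T$). With the queries of Scheme 1, the reader makes a truncated download of $\sum_mQ_{m,i}S_m$ for each $i$. The degree is at most $N-1$, and $C_R=(N+o(1))\rho_r=o(M\rho_r)$. This achieves $(0,\frac N{N-2T})$.

Convex combinations are obtained by dividing the submodels into sections and running the schemes independently on them. Scheme 1 gives the corner of \eqref{r1}, Schemes 2--4 give the corners of \eqref{r2}, and Scheme 3 gives the corner of \eqref{r3}. This proves the achievability part of Theorem~\ref{main}.

\section{Converse}\label{converse}

Consider an observer who sees the answers of one coalition and all uploads to a second coalition. The answers are short, so even together with the model they say almost nothing about a typical user. It follows that the observer, when denied that user's upload, must be very uncertain about the model. The user's upload to the first coalition and the answers of the remaining databases must remove this uncertainty. This accounts for the scales of variance between $K$ and $D_r$. We reach the scales below $D_r$ by averaging independent copies of the observer's view.

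In this section entropies are in nats. Each $G$ is a standard Gaussian vector, independent of everything else. All differential entropies below are finite, since the vectors have finite second moments and contain Gaussian noise.

\subsection{Three Entropy Inequalities}

The first lemma is the source of the factor $1-D_w$.

\begin{lemma}\label{growth}
Let $(X_i,Y_i)$ be i.i.d., with $X_i\sim\mathcal N(0,I_L)$ and $\E\|X_i-Y_i\|^2=(1-g)L$. Let $\sigma>0$ and $O_k=Y_1+\dots+Y_k+\sqrt\sigma G$. For $k\ge1$,
\begin{align}
h(O_k)-h(O_{k-1})\ge\max\Big\{0,\ \frac L2\Big(\frac gk-\frac{\sigma}{k^2}\Big)\Big\}.
\end{align}
\end{lemma}
\begin{IEEEproof}
The left side equals $I(X_k,Y_k;O_k)\ge I(X_k;O_k)\ge0$. Put $v=\E\|\E[X_k|O_k]\|^2$. The Gaussian maximum entropy bound gives $I(X_k;O_k)\ge-\frac L2\ln(1-v/L)\ge v/2$. Let $\Sigma=X_1+\dots+X_k$. By symmetry, $\E[X_k|O_k]=\E[\Sigma|O_k]/k$. The estimate $O_k-\E O_k$ of $\Sigma$ has mean squared error at most $k(1-g)L+\sigma L$. Therefore $k^2v\ge kL-k(1-g)L-\sigma L$.
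\end{IEEEproof}

The second is the Kaimanovich--Vershik inequality \cite{kv,km}.

\begin{lemma}\label{kvlem}
If $(F,\Pi),B_1,\dots,B_k$ are independent, then
\begin{align}
h\Big(F+\sum_iB_i\,\Big|\,\Pi\Big)-h(F|\Pi)\le\sum_iI(B_i;F+B_i,\Pi).
\end{align}
\end{lemma}
\begin{IEEEproof}
The left side telescopes to $\sum_iI(B_i;F+B_1+\dots+B_i,\Pi)$. Apply data processing to each term.
\end{IEEEproof}

The third is an entropy analogue of the variance inequalities for Pitman estimators in \cite{kagan}.

\begin{lemma}\label{avg}
Let $k$ be a power of two, and let $(\Theta^u,F^u)$, $u=1,\dots,k$, be conditionally i.i.d.\ given $U$, with $F^u\in\mathbb R^d$. Let $\bar F$ be the average of the $F^u$, and let $F^\perp=(F^u-\bar F)_u$. Then
\begin{align}
h(\bar F|F^\perp,\Theta^{1:k},U)\le h(F^1|\Theta^1,U)-\frac d2\ln k.
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $k=2$, $h_0=h(F^1|\Theta^1,U)$ and $F^\pm=(F^1\pm F^2)/\sqrt2$. Then $h(F^+,F^-|\Theta^{1:2},U)=2h_0$. The entropy power inequality \cite{dct} implies $h((X-X')/\sqrt2)\ge\frac12(h(X)+h(X'))$ for independent $X,X'$. Applied conditionally, it gives $h(F^-|\Theta^{1:2},U)\ge h_0$. Hence $h(F^+|F^-,\Theta^{1:2},U)\le h_0$, which is the claim because $\bar F=F^+/\sqrt2$. For larger $k$, replace each pair by its average, with side information $(\Theta^1,\Theta^2,F^-)$, and use induction.
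\end{IEEEproof}

\subsection{Reading All Submodels}

Partition the databases into sets $\mathcal A,\mathcal B,\mathcal P,\mathcal C$ of sizes $a$, $T$, $p$ and $N-T-a-p$. Let $r_n$ and $w_n$ be the contributions of database $n$ to $C_R$ and $C_W$. Put $d=ML$. Let $Y_t\in\mathbb R^d$ equal $\hat\Delta_t$ in block $\theta_t$ and zero elsewhere, so that the whole model is $W=\sum_tY_t$. Write $U_t=U_{t,\mathcal A}$, $V_t=U_{t,\mathcal B}$ and $\mathbf V=(V_t)_t$.

As in converses for private information retrieval \cite{sj,jsj}, we use that the law of $Q_{\mathcal P}$ does not depend on $\theta$. Draw $Q_{\mathcal P}$ once. Then, for each of the $M$ indices, draw the reader's randomness from its conditional law given $Q_{\mathcal P}$. Let $\Gamma$ collect all these variables and the randomness of the databases. It is independent of the users. The databases in $\mathcal P$ give the same answers in all $M$ runs.

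Let $\mathsf A$ collect the answers of $\mathcal A$ in the $M$ runs, and let $\mathsf C$ collect those of $\mathcal P\cup\mathcal C$. Then
\begin{align}\label{lengths}
H(\mathsf A|\Gamma)\le dC_R\ln 2,\qquad H(\mathsf C|\Gamma)\le L\Big(\sum_{n\in\mathcal P}r_n+M\sum_{n\in\mathcal C}r_n\Big)\ln2.
\end{align}
The variable $\mathsf A$ is a function of $\Gamma$ and $(U_t)_t$. The tuple $(\Gamma,\mathsf A,\mathbf V,\mathsf C)$ determines an estimate of $W$ with mean squared error at most $dD_r$.

\subsection{Isolating One User}

Fix a user $t$ and drop its index, so that $\theta$ now denotes $\theta_t$. Angle brackets denote averages over $t$. Define
\begin{align}
\Omega=(\Gamma,\mathsf A,(V_{t'})_{t'\ne t}),\qquad Z=W-Y,\qquad \Xi=(\theta,Y,U),\qquad y=\E\|Y\|^2.
\end{align}
The pair $(\Omega,Z)$ is a function of $U$, $\Gamma$ and the variables of the other users. Thus, we have the Markov chain
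\begin{align}\label{markov}
(\theta,Y,V)-U-(\Omega,Z).
\end{align}
Also $\langle y\rangle\le4L$, since $\|\hat\Delta\|^2\le2\|\Delta\|^2+2\|\Delta-\hat\Delta\|^2$. We need two further facts.

\emph{Uncertainty about $Z$:} Let $\phi(\sigma)=I(Z;Z+\sqrt\sigma G|U,\Omega)$, which is nonincreasing in $\sigma$. By \eqref{markov},
\begin{align}
h(Z+\sqrt\sigma G|U,\Omega)&=h(W+\sqrt\sigma G|U,\Omega,Y,V)\le h(W+\sqrt\sigma G|\Gamma,\mathsf A,\mathbf V)\nonumber\\
&\le H(\mathsf C|\Gamma)+\frac d2\ln\big(2\pi e(\sigma+D_r)\big).
\end{align}
Subtracting $h(\sqrt\sigma G)$ gives
\begin{align}\label{phi}
\phi(\sigma)\le H(\mathsf C|\Gamma)+d\qquad\text{for }\sigma\ge D_r.
\end{align}

\emph{Leakage about the user:} Let $O=W+G/\sqrt{KM}$ and
\begin{align}
\delta=I(\Xi;\Omega,O|V)=I(\Xi;\mathsf A,O|\Gamma,\mathbf V).
\end{align}
We bound $\langle\delta\rangle$ by a direct sum argument, as in information complexity \cite{bjks}. The variables $\Xi$ of different users are independent given $(\Gamma,\mathbf V)$, and the total variance of $W$ is at most $KM\langle y\rangle\le4Kd$. Hence
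\begin{align}
KM\langle\delta\rangle\le I\big((\Xi_t)_t;\mathsf A,O\,\big|\,\Gamma,\mathbf V\big)\le H(\mathsf A|\Gamma)+\frac d2\ln(1+4K^2M).
\end{align}
With $s=1+C_R+\ln(1+4K^2M)=K^{o(1)}$, it follows that
\begin{align}\label{delta}
\langle\delta\rangle+L/K\le Ls/K.
\end{align}

Call $Z+\sqrt\sigma G$ a \emph{plain} observation, and $Z+Y+\sqrt\sigma G$ a \emph{shifted} one. Let $B$ consist of $\Omega$ and two observations, each with its own noise and its own $\sigma\ge1$. Then
\begin{align}\label{leak}
I(\Xi;B|V)\le\delta+\frac LK+\sum_{\text{plain observations}}\frac{y}{2\sigma}.
\end{align}
To see this, reveal $(\Omega,O)$ first, which contributes $\delta$. By the chain rule, each observation $O'$ then adds at most $h(O'-O)-h(\sqrt\sigma G)$. By the maximum entropy bound, this is at most $(y+L/K)/(2\sigma)$ if $O'$ is plain, and at most $(L/K)/(2\sigma)$ if it is shifted.

\subsection{Summing over Scales}

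Define
\begin{align}
\Lambda=2^{\lceil\sqrt{\log K}\rceil},\qquad J_w=\lfloor\log_\Lambda(K/s)\rfloor,\qquad J_r=J_w-\lceil\log_\Lambda D_r\rceil,\qquad \sigma_j=\Lambda^{J_w-j}.
\end{align}
Then $\sigma_0\le K/s$, $\sigma_{J_r}\ge D_r$ and $\sigma_{J_w}=1$. Since $\beta<1$, we have $1\le J_r\le J_w$ for large $K$, and
\begin{align}\label{scales}
J_w\ln\Lambda=(1-o(1))\ln K,\qquad J_r\ln\Lambda=(1-o(1))\ln(K/D_r).
\end{align}
For $1\le i\le J_r$, let $\phi_i=\phi(\sigma_i)-\phi(\sigma_{i-1})$, and let $i^*$ minimize $\phi_i$. Put $i(j)=j$ for $j\le J_r$, and $i(j)=i^*$ for $J_r<j\le J_w$. By \eqref{phi},
\begin{align}\label{sumphi}
\sum_{j=1}^{J_w}\phi_{i(j)}\le\frac{J_w}{J_r}\sum_{i=1}^{J_r}\phi_i\le\frac{J_w}{J_r}\big(H(\mathsf C|\Gamma)+d\big).
\end{align}

\emph{An experiment in $J_w$ stages:} A \emph{replica} is a new draw of $(\Omega,Z)$ from its conditional law given $U$. By \eqref{markov}, each replica has the same joint law with $(\Xi,V)$ as the original pair. In stage $j$, with $i=i(j)$, draw $k_j=\Lambda^{j-i}$ replicas $(\Omega^u,Z^u)$. With independent noises, form
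\begin{align}
\Theta^u=\big(\Omega^u,\ Z^u+\sqrt{\sigma_{i-1}}\,G\big),\qquad F^u=Z^u+\sqrt{2\sigma_i}\,G.
\end{align}
Note that $\sigma_i/k_j=\sigma_j$ and $\sigma_{i-1}/k_j=\sigma_{j-1}$. Let $\mathbf F_j$ be the list of the $F^u$ of stage $j$. Let $\Pi_j$ consist of the $\Theta^u$ of stages $1,\dots,j$, together with $\mathbf F_1,\dots,\mathbf F_{j-1}$. By the chain rule,
\begin{align}\label{chain}
H(U)\ge\sum_{j=1}^{J_w}I(U;\mathbf F_j|\Pi_j).
\end{align}

Fix $j$. For each $m$, take $\sigma_{j-1}$ independent draws from the law of $Y$ given $\theta=m$. Let $S$ be the sum of all these $M\sigma_{j-1}$ vectors, drawn independently of the experiment. Adding a vector to $\mathbf F_j$ means adding it to every member of the list. Since conditioning reduces entropy,
\begin{align}\label{split}
I(U;\mathbf F_j|\Pi_j)\ge\underbrace{h(\mathbf F_j+S|U,\Pi_j)-h(\mathbf F_j|U,\Pi_j)}_{\gamma_j}-\underbrace{\big(h(\mathbf F_j+S|\Pi_j)-h(\mathbf F_j|\Pi_j)\big)}_{\varepsilon_j}.
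\end{align}

\emph{Upper bound on $\varepsilon_j$:} By privacy against $\mathcal A$, the tuple $(U,\mathbf F_j,\Pi_j)$ is independent of $(\theta,Y)$. By privacy against $\mathcal B$, so is $V$. The first fact with Lemma~\ref{kvlem}, followed by the second fact, gives
\begin{align}
\varepsilon_j&\le M\sigma_{j-1}\,I(Y;\mathbf F_j+Y,\Pi_j|\theta)\nonumber\\
&\le M\sigma_{j-1}\,I(\theta,Y;\mathbf F_j+Y,\Pi_j|V)\le M\sigma_{j-1}\,I(\Xi;\mathbf F_j+Y,\Pi_j|V).
\end{align}
The replicas, with their observations, are independent given $(\Xi,V)$. The last mutual information is therefore at most the sum of \eqref{leak} over the replicas of stages $1,\dots,j$. There are at most $\sum_{j'\le j}\Lambda^{j'-1}\le2\sigma_0/\sigma_{j-1}$ of them.

In stage $j$, only the observation in $\Theta^u$ is plain, so the terms containing $y$ add up to $y/(2\sigma_{j-1})$. In a stage $j'<j$, both observations are plain. Because
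\begin{align}\label{prec}
\frac1{\sigma_{i-1}}+\frac1{2\sigma_i}\le\frac1{\sigma_i},
\end{align}
their terms add up to at most $y/(2\sigma_{j'})$. Finally, $\sum_{j'<j}1/\sigma_{j'}\le2/\sigma_{j-1}$. Together with \eqref{delta}, this yields
\begin{align}\label{eps}
\varepsilon_j\le M\Big(2\sigma_0\Big(\delta+\frac LK\Big)+\frac32y\Big),\qquad \langle\varepsilon_j\rangle\le M(2L+6L)=8d.
\end{align}

\emph{Lower bound on $\gamma_j$:} Given $U$, the earlier stages are independent of stage $j$. The shift by $S$ moves $\bar F$ and leaves $F^\perp$ unchanged. Thus,
\begin{align}
\gamma_j=h(\bar F+S|F^\perp,\Theta^{1:k_j},U)-h(\bar F|F^\perp,\Theta^{1:k_j},U).
\end{align}
In the first term, condition also on all $Z^u$. The average of i.i.d.\ Gaussian noises is independent of their deviations from it, so this term is at least $h(S+\sqrt{2\sigma_j}G)$.

For the second term, two independent Gaussian observations of $Z$ are equivalent to one whose inverse variance is the sum of theirs. By \eqref{prec},
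\begin{align}
h(F^1|\Theta^1,U)-h(\sqrt{2\sigma_i}G)=I(Z^1;F^1|\Theta^1,U)\le\phi(\sigma_i)-\phi(\sigma_{i-1})=\phi_i.
\end{align}
By Lemma~\ref{avg}, the second term is at most $\phi_i+h(\sqrt{2\sigma_j}G)$. Hence
\begin{align}
\gamma_j+\phi_{i(j)}\ge h(S+\sqrt{2\sigma_j}G)-h(\sqrt{2\sigma_j}G).
\end{align}
The $M$ blocks of $S$ are independent. Apply Lemma~\ref{growth} to block $m$, with the law of $(\Delta,\hat\Delta)$ given $\theta=m$ and with $\sigma=2\sigma_j$. Keep only the increments with $\sigma_j\le k<\sigma_{j-1}$. The resulting bound is linear in $g$, and the average of $g$ over $m$ and $t$ is at least $1-D_w$. In this range of $k$, we have $\sum1/k\ge\ln\Lambda$ and $\sum2\sigma_j/k^2\le4$. Therefore,
\begin{align}\label{gamma}
\langle\gamma_j+\phi_{i(j)}\rangle\ge\frac d2(1-D_w)\ln\Lambda-2d.
\end{align}

\emph{Conclusion:} Average \eqref{chain} over the users, and insert \eqref{split}, \eqref{eps}, \eqref{gamma} and \eqref{sumphi}. After division by $J_w$,
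\begin{align}\label{final}
\frac{\langle H(U)\rangle}{J_w}+\frac{H(\mathsf C|\Gamma)}{J_r}\ge\frac d2(1-D_w)\ln\Lambda-11d.
\end{align}
Now use $\langle H(U)\rangle\le L\ln 2\sum_{n\in\mathcal A}w_n$ and \eqref{lengths}, and average over all partitions with the given sizes. The numbers $J_r$ and $J_w$ do not depend on the partition, and the averaging replaces $w_n$ by $C_W/N$ and $r_n$ by $C_R/N$. Dividing by $\frac d2(1-D_w)\ln\Lambda$, and using \eqref{scales} and $\Lambda\to\infty$, gives \eqref{convineq}. No error term depends on $L$. This proves Theorem~\ref{conv} and completes the proof of Theorem~\ref{main}.

\end{document}
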